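# Seeding an Uncertain Technology with a Map or with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2025) finds that a startup unsure of its product should seed $\Theta(\log n)$ of $n$ agents. I ask how far better information can improve such a launch. Contacts form a sparse, irreducible, finite-type random network. The product crosses each contact with probability $g$ if it is good (supercritical) and $b$ if it is bad (subcritical). The startup minimizes expected adoption of a bad product, subject to a good one going viral with probability $1-1/n$. With a map of all contacts and feedback on who adopts, the minimum is asymptotic to $(b/D)\log n$, where $D$ is the Kullback–Leibler divergence of $b$ from $g$. With the map alone it is asymptotic to $c(b,g)\log n$. This constant does not depend on the network's kernel, is at most $1.45\,b/D$, and is strictly below the best constant achievable with adoption feedback alone. It equals $b/D$ exactly when $\log\frac gb\big/\log\frac{1-b}{1-g}$ is an integer.

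## 1 Introduction

A startup that fears releasing a bad product can protect itself in two ways. It can watch a small beta test and add users in response. Or it can study the social network beforehand and choose exactly where to begin. Only the first of these produces information about the product, so it would seem to be the more useful. How much does each one help?

Gao (2025) studies a startup with neither option. It chooses its seeds once, knowing only agents' types. Logarithmically many seeds make a good product miss the giant component with probability of order $1/n$, while exposing $\Theta(\log n)$ agents to a bad one. I hold this reliability fixed and find the least possible exposure under each kind of information, to first order as $n$ grows. I work in the case of Gao's model in which quality sets the probability that a contact transmits the product.

The logarithmic order cannot be improved, even with both a map and feedback. The constant can be, by an arbitrarily large factor. Moreover, a one-shot launch guided by a map strictly beats every sequential policy that observes adoption but has no map. Given the map, feedback improves the constant by a factor of at most $1/\log 2\approx1.44$.

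The reason is that a network can carry out a hypothesis test by itself. Each pair $(b,g)$ has an ideal branching number $\Delta$. On a $\Delta$-ary tree, a good product conditioned to die out spreads exactly like a bad product. The details of a failed launch then reveal nothing, so there is no reason to watch them. A large sparse random network contains every finite tree, and a map lets the startup find the right ones. However, agents have whole numbers of contacts. When $\Delta$ is not an integer, I show that every one-shot launch suffers a loss quadratic in the distance from $\Delta$ to the nearest integer.

**Related Literature.** The closest work is Gao (2025), which introduces the problem and leaves dynamic policies open. Akbarpour, Malladi, and Saberi (2023) show that a few extra random seeds can replace network data when the goal is to maximize diffusion. Here extra seeds carry extra exposure, and no policy without the map catches up. Eckles et al. (2022) compare edge queries with observed cascades as inputs to influence maximization, where the transmission probability is known and adoption is never harmful. Abebe, Adamic, and Kleinberg (2018) and Iyer and Adamic (2019) study harm from overexposure that does not stem from uncertain quality.

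Several tools are borrowed. The analysis of feedback applies the likelihood-ratio arguments of Wald (1945) and Chernoff (1959). Using a network to separate two edge probabilities goes back to Moore and Shannon (1956). Branching process duality is classical (Athreya and Ney, 1972), and rounding to powers of two with a well-chosen offset is due to Roundy (1985). The main contribution is the analysis of one-shot launches with a map, in points 3–5 of Theorem 1.

## 2 Model

There are $n$ agents, with types in a finite set $\mathcal T$. The number $n_i$ of type $i$ satisfies $n_i/n\to\mu(i)>0$. In the *contact network* $H$, agents of types $i$ and $j$ are linked independently with probability $\kappa(i,j)/n$, where $\kappa$ is symmetric, nonnegative and irreducible. Let $T=[\kappa(i,j)\mu(j)]$, and let $\rho$ be its largest eigenvalue.

Each link is independently *open* with probability $g$ in the good state $G$ and $b$ in the bad state $B$. The designer knows the parameters, which satisfy
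$$0<b<g<1,\qquad b\rho<1<g\rho .$$
An agent adopts if an open path joins her to a seed. The open links form an inhomogeneous random network (Bollobás, Janson, and Riordan, 2007). For a designer who does not see $H$, this is Gao's model with $\kappa^G=g\kappa$ and $\kappa^B=b\kappa$.

I use two known facts.

* **(F1)** There is $y>0$ such that, for each $\varepsilon>0$, the following holds in the good state with probability $1-e^{-\Omega(n)}$. The largest open component has size within $\varepsilon n$ of $yn$, and all others are smaller than $\varepsilon n$ (Bollobás, Janson, and Riordan, 2010, Theorem 1.4).
* **(F2)** In the bad state, the component of a type $i$ agent is dominated by a subcritical branching process. Its size has exponential tails uniformly in $n$, and mean at most $C^B(i)+o(1)$, where $C^B(i)=[(I-bT)^{-1}\mathbf 1]_i$.

By Markov's inequality, (F1) also holds conditional on $H$, with high probability over $H$. Write $C=\max_i C^B(i)>1$.

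Fix $\alpha\in(0,y)$ and call an open component *large* if it has at least $\alpha n$ agents. A launch *goes viral* if some seed lies in a large component. Its *exposure* $A^B$ is the expected number of adopters in the bad state. Fix a sequence $\delta_n=n^{-1+o(1)}$. The designer solves
$$\inf A^B\quad\text{subject to}\quad \mathbb P_G(\text{not viral})\le\delta_n .$$
Corollary 1 relates this problem to payoffs.

Adoption unfolds through *tests*. While some pair consisting of an adopter and a non-adopter is untested, one such pair is tested, in a fixed order. The non-adopter adopts if the two share an open link. The designer may have either or both of the following.

* With **feedback**, she sees the outcome of every test and may seed non-adopters at any time. A failed test does not reveal whether the link was absent or closed. Without feedback, she chooses one seed set at the start.
* With a **map**, she sees $H$ in advance, but not which links are open. Exposure and the constraint are then evaluated conditional on $H$, and limits are in probability.

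Denote the three optimal values by $A^*_{\rm both}$, $A^*_{\rm feed}$ and $A^*_{\rm map}$.

Logarithms are natural, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. Define
$$\theta=\log\frac{1-b}{1-g},\qquad \sigma=\log\frac gb,\qquad \ell=\log\frac1{1-g},\qquad \Delta=1+\frac\sigma\theta,$$
$$D=\mathrm{kl}(b\|g)=(1-b)\theta-b\sigma=\theta(1-b\Delta),\qquad D_0=g-b-b\sigma .$$
Both $D$ and $D_0$ are positive, so $1<\Delta<1/b$. Let $\|\Delta\|$ be the distance from $\Delta$ to the nearest integer.

## 3 Optimal Seeding

Optimal exposure is logarithmic in all three cases, and the constants can be ranked.

**Theorem 1.** *In the model above, as $n\to\infty$:*

1. $A^*_{\rm both}/\log n\to b/D$.
2. $A^*_{\rm feed}/\log n\to \frac{C}{C-1}\cdot\frac{b}{D_0}$.
3. $A^*_{\rm map}/\log n\to c(b,g)$, *a constant that does not depend on $\kappa$, $\mu$ or $\alpha$.*
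4. *A map alone beats feedback alone:*
$$\frac bD\;\le\; c(b,g)\;\le\;\min\left\{\frac1{\log 2},\,1+\frac1{\lfloor\Delta\rfloor}\right\}\frac bD\;<\;\frac b{D_0}.$$
5. *Uniformly on compact subsets of $\{0<b<g<1\}$,*
$$c(b,g)=\frac bD\Big(1+\Theta\big(\|\Delta\|^2\big)\Big).$$
*In particular, $c(b,g)=b/D$ if and only if $\Delta$ is an integer.*

We first prove points 1 and 2. We then define $c(b,g)$ by an optimization over finite forests and prove points 4 and 5. Finally, we show that the forest problem is the limit of the designer's problem, which is point 3.

**Policies with feedback.** Each adopter of a bad product buys only a bounded amount of evidence.

**Lemma 1.** *Suppose each pair $e$ is open independently, with probability $b_e$ in the bad state and $g_e$ in the good state, and that $\mathrm{kl}(b_e\|g_e)\le\gamma b_e$ for all $e$. Consider a policy under which $\mathbb P_G(\text{fewer than }\alpha n\text{ adopt})\le\delta$. If $s$ is its expected number of seeds in the bad state, then*
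$$\gamma\,(A^B-s)\ge\Big(1-\frac{A^B}{\alpha n}\Big)\log\frac1\delta-\log 2 .$$

*Proof.* Consider the history of seeds and test outcomes. The designer follows the same rule in both states. By the chain rule, the divergence of the bad-state law of the history from its good-state law is
$$\mathbb E_B\sum_{e\text{ tested}}\mathrm{kl}(b_e\|g_e)\le\gamma\,\mathbb E_B\sum_{e\text{ tested}}b_e=\gamma\,(A^B-s).$$
The equality holds because successful tests correspond to non-seed adopters. By data processing, the divergence is at least $\mathbb P_B(\mathcal E)\log(1/\mathbb P_G(\mathcal E))-\log2$ for any event $\mathcal E$ determined by the history. Take $\mathcal E$ to be the event that fewer than $\alpha n$ adopt, and apply Markov's inequality. ∎

With a map, $(b_e,g_e)$ is $(b,g)$ on links of $H$ and $(0,0)$ elsewhere. We can take $\gamma=D/b$, which gives the lower bound in point 1. This bound holds on every contact network.

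Without a map, $(b_e,g_e)=(b,g)\,\kappa(i,j)/n$, and we can take $\gamma=D_0/b+o(1)$. Let $x_j$ and $s_j$ be the expected numbers of type $j$ adopters and seeds in the bad state. Each adopter tests at most $n_j$ agents of type $j$, so
$$x_j\le s_j+\sum_i x_i\,b\kappa(i,j)\,n_j/n .$$
Iterating gives $A^B\le(C+o(1))s$. Hence $A^B-s\le(1-1/C+o(1))A^B$, and Lemma 1 gives the lower bound in point 2.

Two waves attain both bounds. Let the first wave run to completion, and let $\Lambda$ be the log-likelihood ratio of its history, bad over good. Stop if $\Lambda\ge\log(2/\delta_n)$. Otherwise seed $\lceil(2/\alpha)\log n\rceil$ independent uniform agents, drawn in advance.

Since $\mathbb E_Ge^\Lambda=1$, a good product is stopped with probability at most $\delta_n/2$. By (F1), the second wave misses every large component with probability at most $n^{-2}+e^{-\Omega(n)}$. The policy is therefore feasible.

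The second wave spreads only along untested pairs. By (F2), it adds $O(\log n)$ expected adopters in the bad state whatever the history (with a map, $O_p(\log n)$ given $H$). Its contribution to exposure is thus negligible if, for some $\varepsilon>0$,
$$\Lambda/\log n\to1+\varepsilon\quad\text{in probability in the bad state.}\tag{1}$$

With a map, let the first wave be the centers of $k=\lceil(1+\varepsilon)\log n/(Dw)\rceil$ components of $H$ that are stars with $w$ leaves. For fixed $w$ there are $\Theta(n)$ such components with high probability (see the proof of Lemma 5). Then $\Lambda$ is a sum of $kw$ i.i.d. terms with mean $D$, so (1) holds. The wave's exposure is $k(1+bw)$. Letting $w\to\infty$ and $\varepsilon\to0$ proves point 1.

Without a map, seed $k=\lceil(1+\varepsilon)b\log n/((C-1)D_0)\rceil$ agents of a type $i$ with $C^B(i)=C$. Let $Y$ count the non-seed adopters. Let $\Sigma$ be the sum, over all adopters, of the row sum of $T$ at the adopter's type. In the bad state there are $O_p(\log n)$ adopters, so
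$$\Lambda=-\sigma Y+(g-b+o_p(1))\,\Sigma .$$
For the same reason, the cascades can be coupled with high probability to $k$ independent Poisson branching processes with mean matrix $bT$. In each such process, $Y$ and $b\Sigma$ both have mean $C-1$. The law of large numbers gives $\Lambda/k\to(C-1)D_0/b$, which is (1). The wave's exposure is at most $k(C+o(1))$, proving point 2.

Thus a designer with feedback alone should begin with the type that spreads a *bad* product furthest.

**Filters.** A *filter* is a finite forest with a set $S$ of seeds and finitely many *exits*, which are half-edges attached to vertices. Edges and exits are open independently, with probability $b$ or $g$ according to the state. Let $K$ be the set of vertices joined to $S$ by open paths, and let $N$ be the number of exits attached to $K$. Define the filter's exposure, leakage and reliability by
$$A=\mathbb E_B|K|,\qquad L=\mathbb E_BN,\qquad R=-\log\mathbb E_G(1-g)^N .$$
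A good product fails to escape the filter with probability $e^{-R}$. Set
$$c_M=\inf_{\text{filters with }R>0}\frac{A+ML}{R},\qquad c(b,g)=\sup_{M>0}c_M .$$
The penalty $M$ stands for the harm a bad product does after escaping. Sending it to infinity removes any dependence on the surrounding network.

Let $Q$ be the number of forest edges with an endpoint in $K$. We will need the inequality
$$b\,\mathbb E_BQ\le A-(1-b)|S|.\tag{2}$$
To see it, reveal these edges one at a time, starting from $S$. Each is open with conditional probability $b$, so the left side is the expected number of open ones. In a forest, that number is $|K|$ minus the number of open components meeting $S$. Now root each tree. A seed with no open edge to a parent is the top vertex of its open component, so the expected number of these components is at least $(1-b)|S|$.

**Constructing good filters.** Let $\varphi(h)=-\log(1-g+ge^{-h})$. This function is increasing, concave and bounded by $\ell$. Direct calculation gives
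$$\varphi(0)=0,\qquad\varphi(\Delta\theta)=\theta,\qquad\varphi'(\Delta\theta)=b .\tag{3}$$

**Lemma 2.** *Let $m_1,m_2,\dots$ be positive integers, and put $Z_0=1$ and $Z_t=m_1\cdots m_t$. If positive numbers $u_t$ satisfy $u_t\le\varphi(m_{t+1}u_{t+1})$ for all $t\ge0$, then*
$$c(b,g)\le\frac b{u_0}\sum_{t\ge0}b^tZ_t .$$

*Proof.* Assume the sum is finite. Take one seed with $w$ downward edges, which form level $0$. Give the lower endpoint of each level $t-1$ edge $m_t$ downward edges, which form level $t$. Stop at level $r$ and let those edges be the exits. Then
$$A\le1+wb\sum_tb^tZ_t,\qquad L=wb^rZ_r .$$
Let $q_t$ be the good-state probability that a level $t$ edge does not begin an open downward path through an exit. Then $q_r=e^{-\ell}\le e^{-u_r}$ and $q_t=1-g+gq_{t+1}^{m_{t+1}}$. Backward induction gives $q_t\le e^{-u_t}$, so $R\ge wu_0$. For fixed $M$, let $r$ and $w$ tend to infinity. ∎

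By (3) and concavity, $\varphi(\Delta u)\ge u$ for $u\in[0,\theta]$. Lemma 2 therefore applies whenever $u_t=u_0\Delta^t/Z_t$ stays at most $\theta$. Since $D=\theta(1-b\Delta)$, it then reads
$$c(b,g)\le\frac bD\sum_{t\ge0}(1-b\Delta)(b\Delta)^t\,\frac\theta{u_t}.\tag{4}$$
The weights sum to one. We want the tree's growth to track $\Delta^t$ closely, and there are two useful ways to round.

First, draw $\xi$ uniformly from $[0,1)$, and set $u_0=2^{-\xi}\theta$ and $Z_t=2^{\lceil t\log_2\Delta-\xi\rceil}$. For each $t$, $\log_2(\theta/u_t)$ is uniform on $[0,1)$, so $\theta/u_t$ has mean $1/\log2$. Averaging (4) gives $c(b,g)\le b/(D\log2)$.

Second, let $m=\lfloor\Delta\rfloor$, $u_0=\theta$ and $m_{t+1}=\lceil\Delta u_t/\theta\rceil$, so that $u_{t+1}=\Delta u_t/m_{t+1}\le\theta$. If $m_{t+1}\le m$, then $u_{t+1}\ge u_t$. Otherwise $u_{t+1}>\theta(m_{t+1}-1)/m_{t+1}\ge\theta m/(m+1)$. By induction $\theta/u_t\le1+1/m$ for all $t$, and (4) gives $c(b,g)\le(1+1/m)\,b/D$.

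To compare this with feedback, let $\nu$ be the measure $dp/(p(1-p))$ on $[b,g]$. Then
$$\int d\nu=\Delta\theta,\qquad\int p\,d\nu=\theta,\qquad\int(p-b)\,d\nu=D,\qquad\int(p-b)(1-p)\,d\nu=D_0 .$$
The function $p-b$ is strictly increasing and $1-p$ is strictly decreasing. They are therefore negatively correlated under the normalized measure, which means $D_0<(1-1/\Delta)D$. Hence
$$\frac D{D_0}>1+\frac1{\Delta-1}>1+\frac1{\lfloor\Delta\rfloor}.$$
This proves point 4 apart from its first inequality.

For the upper bound in point 5, let $m$ now be the integer nearest $\Delta$. The function $\varphi(xu)-u$ vanishes at $(x,u)=(\Delta,\theta)$, where its derivative in $u$ is $b\Delta-1\ne0$. When $\|\Delta\|$ is small, $bm<1$, and the implicit function theorem gives $u=\theta+O(\|\Delta\|)$ with $\varphi(mu)=u$. Lemma 2, with constant sequences, yields
$$c(b,g)\le\frac b{u(1-bm)}=\frac b{\varphi(mu)-bmu}.$$
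By (3), $\varphi(h)-bh$ has value $D$ and derivative zero at $h=\Delta\theta$. The denominator is therefore $D-O(\|\Delta\|^2)$. These estimates are uniform on compact sets. When $\|\Delta\|$ is bounded away from zero, the bound $b/(D\log2)$ suffices.

**No filter avoids the rounding loss.** A filter may be irregular and may have many interacting seeds. The next lemma covers all such designs.

**Lemma 3.** *There is a continuous function $\eta(b,g)\in(0,D/b)$ such that every filter satisfies*
$$R\le\Big(\frac Db-\frac\eta2\|\Delta\|^2\Big)A+(\ell+\eta)L .$$

Taking $M$ large gives $c(b,g)\ge(D/b-\eta\|\Delta\|^2/2)^{-1}$, which completes points 4 and 5.

*Proof.* Probabilities and expectations refer to the bad state. Among the $Q$ edges touching $K$, score $\theta$ for each closed edge and $-\sigma$ for each open edge. The total $\Lambda$ is the log-likelihood ratio of the revealed edges. With $\Phi=\Lambda+\ell N$, a change of measure and (2) give
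$$R=-\log\mathbb Ee^{-\Phi},\qquad\mathbb E\Phi=D\,\mathbb EQ+\ell L\le\frac Db\big(A-(1-b)|S|\big)+\ell L .\tag{5}$$
Jensen's inequality gives $R\le\mathbb E\Phi$. We improve this by finding many independent fluctuations in $\Phi$.

The degrees of the vertices in $K$ sum to at most $2Q$. By (2), the expected number of them with degree above $4/b$ is at most $A/2$. Call a vertex *ordinary* if it is not a seed, has no exit, and has degree at most $4/b$. The forest is bipartite, so there is a fixed set $U$ of pairwise non-adjacent ordinary vertices with
$$\mathbb E|K\cap U|\ge\tfrac12\max\{0,\;A/2-|S|-L\}.\tag{6}$$

Call $v\in U$ a *dead end* if at most one of its edges is open. Let $\mathcal G$ record the set of dead ends and the states of all edges that do not meet a dead end. Distinct vertices of $U$ have disjoint sets of edges. Given $\mathcal G$, these edge sets at the dead ends are therefore independent, each conditioned to contain at most one open edge. No open path passes through a dead end. Hence $\mathcal G$ determines both $N$ and the set $K'$ of vertices in $K$ that are not dead ends.

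Consider a dead end $v$ with degree $d$ and with $j$ neighbors in $K'$. Given $\mathcal G$, it lies in $K$ with probability
$$\pi_v=\frac{jb}{1-b+db},\qquad\text{and}\qquad1-\pi_v\ge\frac{1-b}5 .$$
Let $\Lambda_v$ be the contribution of its edges to $\Lambda$. If $v\notin K$, then $\Lambda_v=j\theta$. If $v\in K$, then $\Lambda_v=(d-1)\theta-\sigma=(d-\Delta)\theta$. Because $d-j$ is an integer, the difference $x=(d-j-\Delta)\theta$ satisfies
$$\theta\|\Delta\|\le|x|\le4\theta/b .$$

Let $f(z)=\log\mathbb E[e^{-z\Lambda_v}\mid\mathcal G]$. For $z\in[0,1]$,
$$f''(z)=\frac{x^2\pi_v(1-\pi_v)e^{-zx}}{(1-\pi_v+\pi_ve^{-zx})^2}\ge x^2\pi_v(1-\pi_v)e^{-|x|}.$$
With $\eta_1=\theta^2(1-b)e^{-4\theta/b}/10$, Taylor's theorem gives
$$-f(1)\le\mathbb E[\Lambda_v\mid\mathcal G]-\eta_1\|\Delta\|^2\pi_v .$$
The remainder $\Phi-\sum_v\Lambda_v$ is determined by $\mathcal G$. By Jensen's inequality and conditional independence,
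$$R\le\mathbb E\big[-\log\mathbb E[e^{-\Phi}\mid\mathcal G]\big]\le\mathbb E\Phi-\eta_1\|\Delta\|^2\,\mathbb E\,\#\{\text{dead ends in }K\}.\tag{7}$$

It remains to count dead ends. Fix $v\in U$ of degree $d$ and condition on all edges not at $v$. Suppose $j$ of its neighbors are joined to $S$ without using $v$. Then $v\in K$ with probability at most $jb$, and $v$ is a dead end in $K$ with probability exactly $jb(1-b)^{d-1}$. The last expectation in (7) is thus at least $(1-b)^{4/b}\,\mathbb E|K\cap U|$.

Now combine (5), (6) and (7), taking
$$\eta=\min\big\{\tfrac12\eta_1(1-b)^{4/b},\;D(1-b)/b\big\}.$$
The second term makes the total coefficient of $|S|$ nonpositive, and the lemma follows. ∎

**From launches to filters.** We now prove the lower bound in point 3. The designer can choose unusual parts of $H$, so we need a statement that covers all small seed sets at once. Let $V_t$ be the set of agents within distance $t$ of $S$ in $H$.

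**Lemma 4.** *Fix $a$, $r$ and $\varepsilon>0$. With high probability, every $S$ with $|S|\le a\log n$ has $|V_r|\le\log^2n$, and $H[V_r]$ becomes a forest after deleting at most $\varepsilon\log n$ edges.*

*Proof.* Let $\bar\kappa=\max\kappa>1$. The radius $r$ ball around an agent is dominated by $r$ generations of a branching process with $\mathrm{Bin}(n,\bar\kappa/n)$ offspring. Every exponential moment of its size is bounded uniformly in $n$. By a union bound, for any fixed $\beta>0$, all these balls have at most $\beta\log n$ agents with high probability. Then $|V_r|\le a\beta\log^2n$.

The expected number of connected subgraphs with $k$ vertices and $k+j$ edges is at most
$$\binom nk k^{k-2}\,k^{2(j+1)}\,(\bar\kappa/n)^{k+j}\le(e\bar\kappa)^k(\bar\kappa k^2/n)^j .$$
Put $a_1=2\log(e\bar\kappa)$. For $k\le\log^2n$ and $j=\lceil1+a_1k/\log n\rceil$, this is at most $n^{-1/2}$ when $n$ is large. So with high probability, every connected subgraph on $k\le\log^2n$ vertices becomes a tree after at most $2+a_1k/\log n$ deletions.

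Fix an integer $J$. At most $|S|/J$ components of $H[V_r]$ have more than $J$ seeds. Every other component has diameter at most $J(2r+1)$. If it has a cycle, it has one of length at most $2J(2r+1)+1$, and the expected number of such cycles in $H$ is bounded. The total number of deletions needed is therefore at most
$$(2a/J+a_1a\beta)\log n+O_p(1),$$
uniformly in $S$. Take $J$ large and $\beta$ small. ∎

Let $S$ be feasible with exposure $A^B\le(c(b,g)+1)\log n$. Since $|S|\le A^B$, Lemma 4 turns $H[V_r]$ into a forest $F$. For each $0\le t<r$, form a filter on $F[V_t]$ with seeds $S$, whose exits are the edges of $F$ leaving $V_t$. Call its parameters $A_t,L_t,R_t$. Clearly $A_t\le A^B$.

If all deleted edges are closed and the product does not escape the filter, adoption stays within $V_t$ and the launch is not viral. These two events are independent, so $\delta_n\ge e^{-\ell\varepsilon\log n}e^{-R_t}$. That is,
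$$R_t\ge(1-\ell\varepsilon-o(1))\log n .$$

The $r$ filters have disjoint sets of exits, and every exit counted in $L_t$ touches the open cluster of $S$ in $F$. Applying (2) to $F$ gives $\sum_{t<r}L_t\le A^B/b$. For the $t$ with the least leakage,
$$\Big(1+\frac M{br}\Big)A^B\ge A_t+ML_t\ge c_M\,(1-\ell\varepsilon-o(1))\log n .$$
Let $r\to\infty$ and $\varepsilon\to0$, and then $M\to\infty$. We obtain $A^*_{\rm map}\ge(c(b,g)-o_p(1))\log n$.

**From filters to launches.** For the matching upper bound, we find copies of a good filter that are suitably attached to the rest of $H$.

A *pattern* is a finite tree with typed vertices, some of which carry a single *port* labeled by a type. Every edge and port must join types with $\kappa>0$. A *copy* is a type-preserving embedding such that the links of $H$ meeting its image are exactly the tree's edges and, for each port, one link to an outside agent of the labeled type.

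Define a planted network $H^+$ as follows. Place $k$ disjoint copies of the tree on uniformly chosen agents of the right types. Draw the original model on the remaining agents, called the *bulk*. Join each port to an independent uniform bulk agent of its labeled type.

**Lemma 5.** *For a fixed pattern and $k=O(\log n)$, the total variation distance between $H$ and $H^+$ tends to zero.*

*Proof.* Let $X$ count copies in $H$. A tree has one more vertex than it has edges, and the other requirements hold with probability bounded away from zero, so $\mathbb EX=\Theta(n)$. A copy is connected and its vertices have bounded degree, so each agent lies in $O(1)$ copies. Changing one link therefore changes $X$ by $O(1)$, and the Efron–Stein inequality gives $\operatorname{Var}X=O(n)$. Thus $X/\mathbb EX=1+O_p(n^{-1/2})$.

Let $X_k$ count ordered $k$-tuples of disjoint, mutually non-adjacent copies. Conditioning $H$ on a given tuple being of this kind produces exactly the planted model at that location. Hence the likelihood ratio of $H^+$ to $H$ is $X_k/\mathbb EX_k$.

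Each copy meets or neighbors $O(1)$ others, so $X_k\ge(X-O(k))^k$ with high probability. Setting aside $O(k)$ agents changes the number of placements of a copy, and the probability of each, by a factor $1+O(k/n)$. So $\mathbb EX_k=(1+O(k/n))^k(\mathbb EX)^k$. The likelihood ratio is therefore at least $1-o_p(1)$, which proves the claim. ∎

Fix $\varepsilon\in(0,1)$. Choose $J$ so large that, with $\tau=|\mathcal T|+1$,
$$1-g+g(1-\alpha g^{\tau})^J\le(1-g)^{1-\varepsilon}.\tag{8}$$
A filter on a tree becomes a pattern as follows. Replace each exit by an edge to a new vertex, its *relay*. For every type $j$, attach to each relay $J$ otherwise disjoint paths of length between $2$ and $\tau$, whose last edge is a port labeled $j$. Types can be assigned consistently because trees are bipartite and $\kappa$ is irreducible.

Consider one relay, its paths, and the bad-state bulk components at its ports. By (F2), their expected total size is at most a constant $M_0$ that does not depend on the filter. Put $M=M_0/\varepsilon$, and choose a filter with $R>0$ and
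$$A+ML\le(c(b,g)+\varepsilon)R .$$
Since $A$, $L$ and $R$ are additive over components, we may take it to be a tree. Plant
$$k=\Big\lceil\frac{(1+\varepsilon)\log n}{(1-\varepsilon)R}\Big\rceil$$
copies of its pattern, and seed each one as the filter prescribes.

In the good state, (F1) gives the bulk a large open component with probability $1-e^{-\Omega(n)}$. Condition on the bulk. For some type $j$, this component contains at least a fraction $\alpha$ of the bulk's type $j$ agents. Each path labeled $j$ joins its relay to the component with probability at least $\alpha g^\tau$, independently. By (8) and Jensen's inequality, each copy independently fails to reach the component with probability at most
$$\mathbb E_G(1-g)^{(1-\varepsilon)N}\le e^{-(1-\varepsilon)R}.$$
The launch thus fails with probability at most $n^{-1-\varepsilon}+e^{-\Omega(n)}$. By Markov's inequality, its failure probability given $H^+$ is at most $\delta_n$ with high probability.

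In the bad state, the sets $K$ inside the filters contribute exposure exactly $kA$. Call all other adoption *spillover*. If the ports lead to distinct open components of the bulk, then each spillover adopter lies in the relay, paths or port components of an exit attached to some $K$. This contributes at most $kLM_0$ in expectation.

By (F2), two ports share a bulk component with probability $O(\log^2n/n)$. The total size of the planted copies and their port components has second moment $O(\log^2n)$. By Cauchy–Schwarz, this event contributes $o(1)$.

Expected spillover is therefore at most $\varepsilon kML+o(1)$. By Markov's inequality, its expectation given $H^+$ is at most $kML+1$ with probability at least $1-\varepsilon-o(1)$. With that probability, $H^+$ has a feasible seed set with exposure at most
$$k(A+ML)+1\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\,\big(c(b,g)+\varepsilon\big)+o(1)\Big)\log n .$$
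Lemma 5 transfers this to $H$. Since $\varepsilon$ is arbitrary, point 3 follows, and Theorem 1 is proved. ∎

**An example.** Take $b=0.1$, $g=0.2$ and an Erdős–Rényi contact network with mean degree $\kappa\in(5,10)$. By Gao's calculation, the launch in that paper has exposure constant $1/[(1-b\kappa)\log\frac1{1-y}]$, which diverges at both ends of this range. Here $\Delta\approx6.88$. Theorem 1 and Lemma 2, with $m_t=7$ and $u_t=0.122$, give $2.725<c(b,g)<2.733$. The coefficients of $\log n$ are as follows.

| Information | $\kappa=5.5$ | $\kappa=7$ | $\kappa=9.5$ |
|---|---|---|---|
| Types only (Gao) | 11.47 | 4.66 | 13.72 |
| Feedback | 5.93 | 4.66 | 3.43 |
| Map | 2.73 | 2.73 | 2.73 |
| Both | 2.73 | 2.73 | 2.73 |

**Payoffs.** The same constants appear when the designer trades off the two states instead of facing a constraint. Let $A^G$ be expected adoption in the good state.

**Corollary 1.** *Fix $\lambda>0$, and let $c^*$ be the limit in point 1, 2 or 3, according to the designer's information.*

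1. *Define her loss as the expected number of non-adopters in large good-state components, plus $\lambda A^B$. The least loss is $(\lambda c^*+o(1))\log n$.*
2. *In the two cases with feedback, the maximum of Gao's objective $A^G-\lambda A^B$ is $n-(\lambda c^*+o(1))\log n$.*

*Proof.* By (F1), up to exponentially small terms, the first part of the loss lies between $\alpha n$ and $n$ times the probability of not going viral. Theorem 1 with $\delta_n=1/n$ gives the upper bound. A policy with loss $O(\log n)$ is feasible for $\delta_n=\log^2n/n$, which gives the lower bound.

For the second statement, run the two-wave policy with $\delta_n=1/n$, and seed everyone if $\alpha n$ agents adopt. The two waves use $O(\log n)$ seeds, so by (F2) this happens in the bad state with probability $o(1/n)$. Conversely, a payoff of $n-O(\log n)$ forces $\mathbb P_G(\text{fewer than }\alpha n\text{ adopt})=O(\log n/n)$. This is all that the lower bounds from Lemma 1 require. ∎

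## 4 Discussion

Theorem 1 separates two features of a small launch. Its logarithmic exposure is a statistical necessity that survives both a map and feedback. Its dependence on the kernel, including the blow-up near the viral threshold, comes from the designer's lack of a map.

The ranking depends on what feedback reveals. Here it reveals adoptions and their sources, since Gao's model has no links other than those that transmit. A startup that also sees declined invitations learns part of the map as it goes. The floor $b/D$ still applies to it, but I do not claim that a map alone does better.

The loss in Corollary 1 gives no credit for good-state adoption in small components. This matters for a one-shot designer with a map. The integrals against $\nu$ show that $b\Delta<1<g\Delta$. So for any $\lambda$, a sufficiently deep isolated tree with level sizes of order $\Delta^t$ yields $A^G>\lambda A^B$ when seeded at its root. The network has $\Theta(n)$ such components. Under Gao's full objective, a map therefore brings a further linear gain that is unrelated to going viral.

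The results are asymptotic. The required trees occur with positive but possibly tiny density, so the table should not be read as a forecast for a network of realistic size. I also have no closed form for $c(b,g)$ when $\Delta$ is not an integer, and I do not expect the factor $1/\log2$ to be sharp. Finding the worst value of $c(b,g)D/b$, and deciding whether networks with many short cycles can avoid the rounding loss, are natural next steps.

## References

Abebe, R., L. Adamic, and J. Kleinberg (2018). Mitigating overexposure in viral marketing. *Proceedings of AAAI*. arXiv:1709.04123.

Akbarpour, M., S. Malladi, and A. Saberi (2023). Just a few seeds more: The inflated value of network data for diffusion. Working paper.

Athreya, K. B., and P. E. Ney (1972). *Branching Processes*. Springer.

Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures and Algorithms* 31, 3–122.

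Bollobás, B., S. Janson, and O. Riordan (2010). The cut metric, random graphs, and branching processes. *Journal of Statistical Physics* 140, 289–335. arXiv:0901.2091.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30, 755–770.

Eckles, D., H. Esfandiari, E. Mossel, and M. A. Rahimian (2022). Seeding with costly network information. *Operations Research* 70. arXiv:1905.04325.

Gao, E. (2025). Seeding an uncertain technology. arXiv preprint, June 2025.

Iyer, S., and L. A. Adamic (2019). When can overambitious seeding cost you? *Applied Network Science* 4.

Moore, E. F., and C. E. Shannon (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 191–208.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31, 1416–1430.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16, 117–186.
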